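# Leftover Sampling for Zero-variance Changes of Measure: The Number of Variates Needed over a Finite Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-variance change of measure for a rare event has normalizing constants that are integrals with respect to the law $\mu$ of the random inputs. We study how many input variates are needed to draw one path of length $n$ exactly from it, when $\mu$ can be sampled but not integrated. Other arithmetic is not counted. A sampler that is exact for all input laws, and builds the path from its own draws, needs on average at least $\kappa(\mu)$ variates, where $\kappa$ is defined by comparing relative entropies. If the inputs take $m$ values, we construct, for every chain and every event, one sampler that needs at most $100m\kappa(\mu)$ variates at every $\mu$. For state-dependent walks with bounded increments, slowly varying analytic transition densities and log-Lipschitz path weights, we attain $\kappa(\mu)$ up to logarithmic factors at every $\mu$. For fixed $m$ and input probabilities bounded below, the optimal cost is linear in $n$ for most $\mu$, whatever the event. The orders $n^{3/2}$ and $n^2$ occur at phase transitions.

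## 1 Introduction

Suppose that a Markov chain $Y$ with kernel $K$ is run for $n$ steps, with time included in the state. Write $u(y)$ for the probability that, from $y$, it enters a set $A$ before a set $B$ and before the deadline. Conditioning on this event turns $K$ into the zero-variance kernel $K(y,dz)u(z)/u(y)$. State-dependent importance sampling imitates it by

$$K_v(y,dz)=K(y,dz)\frac{v(z)}{w(y)},\qquad w(y)=\int K(y,dz)v(z),$$

where $v$ approximates $u$ (see Blanchet and Glynn (2008)). Correcting the imitation requires $w$ at every visited state.

Blanchet and Liu (2007) took up the situation in which transitions are easy to generate but $w$ is hard to compute. They estimated ratios of normalizing constants by path sampling (Gelman and Meng (1998)), which treats the kernels as known functions times a common base measure. For a heavy-tailed queue, they argued that a number of variates quadratic in the path length gives good relative accuracy. They also suggested exploiting the concentration of conditioned paths around a fluid limit.

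Our question is the one behind their proposal: how many variates does it take to reach the zero-variance law when its normalizing constants are unavailable? We show that the answer is determined by how concentrated the conditioned path is.

Let the path be a function of inputs $X_1,\dots,X_n$ in a standard Borel space $E$. Let $G:E^n\to[0,\infty)$ be a known bounded weight, not identically zero, such as the indicator of the event. For a finite measure $\nu$ put

$$Z(\nu)=\int G\,d\nu^{\otimes n},\qquad \pi_\nu=\frac{G\,\nu^{\otimes n}}{Z(\nu)} .$$

A *sampler* draws iid variates from $\mu$ and may use auxiliary uniforms. After a stopping time $N$, it returns $n$ of its draws, with distinct indices, in some order. It is *exact* if it stops almost surely and returns a sample from $\pi_\mu$ for every probability $\mu$ with $Z(\mu)>0$. Requiring this for every $\mu$ expresses that integrals against $\mu$ are unavailable, as in the model of Kong et al. (2003).

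Let $h$ be the density of $\sum_k\pi_\mu(X_k\in\cdot)$ with respect to $\mu$, and let $D$ denote relative entropy. Define

$$\kappa(\mu)=\inf\big\{t:\ h\le t\ \ \mu\text{-a.e., and }\ D(\pi_\mu\|\pi_\nu)\le t\,D(\mu\|\nu)\ \text{ whenever }D(\mu\|\nu)<\infty\big\}. \tag{1}$$

Since $\mu(h)=n$, we have $\kappa\ge n$. If $\nu\propto e^g\mu$, the two entropies in (1) are the centered log-moment generating functions of $\sum_kg(X_k)$ under $\pi_\mu$ and of $g(X_1)$ under $\mu$. Thus $\kappa$ counts the unconditioned inputs whose fluctuations dominate those of one conditioned path.

A classical argument gives $E_\mu N\ge\kappa(\mu)$ for every exact sampler. Our contribution is the converse, for a single output and for all $\mu$ simultaneously. If $|E|=m$, one sampler attains $100m\kappa(\mu)$, with no assumption on $G$ or $\mu$ (Theorem 1). For the state-dependent walks with bounded increments in Example 2, the loss is a power of $\log\kappa$ (Theorem 2).

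The strategy is to cancel the normalizing constants. We draw more variates than the path needs, and select the path so that, on acceptance, it is independent of the variates left over. The leftovers then contribute one unknown factor, common to all paths, which disappears upon normalization. The inequalities in (1) are exactly what is needed to make acceptance likely.

Several lines of earlier work are relevant. Bon, Drovandi and Lee (2022) and Schmon, Doucet and Deligiannidis (2019) handle intractable weights inside particle filters. Murray, Ghahramani and MacKay (2006) cancel them with auxiliary variables inside MCMC. Dieker and Lagos (2017) study exact conditional sampling when the increment law is known.

For finite $E$, our problem is a Bernoulli factory (Keane and O'Brien (1994)) for a rational function. Such factories exist by Mossel and Peres (2005) and Morina et al. (2022). The general cost bound of the latter is exponential in the degree, which here is $n$. Polynomial bounds are known for special targets (Dughmi et al. (2021), Paes Leme and Niazadeh (2026)). The preprint [11] matches a lower bound at every input for the event $\{X_1=\dots=X_n\}$, up to a factor depending on $n$. We have found no published bound that is optimal at each input for arbitrary events, uniformly in $n$.

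Our results have two limitations. The horizon is finite and the increments in Theorem 2 are bounded, so the heavy-tailed steady-state example of Blanchet and Liu is not covered. Also, we count only variates. The sampler of Theorem 1 is explicit, but we claim no efficient implementation for Theorem 2.

Section 2 presents the two settings and their theorems. Section 3 proves the lower bound and extracts the inequality behind both samplers. Sections 4 and 5 prove Theorems 1 and 2. Section 6 evaluates $\kappa$ and compares sampling with estimation.

## 2 Examples of Chains with Unknown Normalizing Constants

**Example 1 (finitely many input values).** Let $Y_{k+1}=\Psi_k(Y_k,X_{k+1})$ on any state space, with $E=\{1,\dots,m\}$. A uniformized Markovian queueing network has this form, whatever its boundaries and priority rules. The function $w(y)=\sum_i\mu_iv(\Psi_k(y,i))$ is unknown because $\mu$ is.

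**Theorem 1** *Let $|E|=m$. For every $n$ and $G$ there is an exact sampler such that $E_\mu N\le100\,m\,\kappa(\mu)$ for every $\mu$ with $Z(\mu)>0$. Every exact sampler has $E_\mu N\ge\kappa(\mu)$.*

**Example 2 (the setting of path sampling).** Let $E=[-1,1]^q$, $n\ge2$, $Y_0=0$ and $Y_k=X_1+\dots+X_k$. From state $y$, the increment has the kernel $e^{\varphi(y,x)}\mu(dx)$, which need not be normalized. We assume that each $\varphi(y,\cdot)$ extends holomorphically to a fixed complex neighborhood $\Omega$ of $E$, with $|\varphi|\le L$ there, and that

$$|\varphi(y,x)-\varphi(y',x)|\le \frac Ln\,|y-y'|_\infty,\qquad x\in E .$$

This says that the score integrated in path sampling is bounded on the fluid scale. Put $G_0=\exp\sum_{k}\varphi(Y_{k-1},X_k)$.

If the one-step ratios of $v$ are bounded above and below, acceptance/rejection converts draws from $\mu$ into draws from $K_v(y,\cdot)$, and conversely, at bounded expected cost. It then does not matter which sampler is supplied.

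**Theorem 2** *In each of the following cases of Example 2, there is an exact sampler such that*

$$\kappa(\mu)\le E_\mu N\le C\,\kappa(\mu)\,(\log\kappa(\mu))^{24q+3}$$

*for all the indicated laws $\mu$. The lower bound holds for every exact sampler.*

*(a) $G=e^{F(Y_1,\dots,Y_n)}G_0$, where $F$ is $L$-Lipschitz for the supremum norm, and $\mu$ is arbitrary. Here $C=C(q,L,\Omega)$.*

*(b) $G=I(\max_{k\le n}Y_k^{(1)}\ge b)\,G_0$ with $b\ge0$, and $\mu\{x^{(1)}\ge b/n+2\epsilon\}\ge\epsilon$ for a prescribed $\epsilon>0$. The superscript denotes the first coordinate, and $C=C(q,L,\Omega,\epsilon)$.*

No density or nondegeneracy is required of $\mu$ in (a). The functional $F$ may involve running maxima, reflected paths and distances to arbitrary sets.

## 3 Wald's Identity and Leftover Sampling

**Lemma 1** *Every exact sampler satisfies $E_\mu N\ge\kappa(\mu)$.*

**Proof.** Suppose $E_\mu N<\infty$. The output has no more points in a set $S$ than were drawn in $S$. Wald's identity therefore gives $\int_Sh\,d\mu\le\mu(S)E_\mu N$.

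If $D(\mu\|\nu)<\infty$, then $Z(\nu)>0$, so the sampler is also exact at $\nu$. The relative entropy between the laws of the whole run under $\mu$ and $\nu$ is $E_\mu N\cdot D(\mu\|\nu)$, again by Wald's identity. Passing to the output cannot increase it. This argument goes back to Wald (1947); see also Kaufmann, Cappé and Garivier (2016), Lemma 1. ■

The same inequalities give a global upper bound on $Z$ that is tight at $\mu$.

**Lemma 2** *Let $\kappa=\kappa(\mu)<\infty$. Let $\nu\ge c\mu$ be a finite measure, with $c>0$, and let $f$ be the density of its absolutely continuous part. Then*

$$\log\frac{Z(\nu)}{Z(\mu)}\le\kappa\,(\nu(E)-1)-\mu\big((\kappa-h)\log f\big). \tag{2}$$

**Proof.** For a probability $\nu$ we have $D(\pi_\mu\|\pi_\nu)=\log(Z(\nu)/Z(\mu))-\mu(h\log f)$ and $D(\mu\|\nu)=-\mu(\log f)$. So (2) follows from (1). In general, apply this to $\nu/\nu(E)$. Homogeneity of $Z$ and $\mu(h)=n$ give (2) with $\kappa\log\nu(E)$ as the first term, which is stronger. ■

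Call a procedure a *trial* if it either fails or returns a path, and for each $\mu$ the subprobability law of the returned path is a multiple of $G\mu^{\otimes n}$. The first success in a sequence of independent trials has law $\pi_\mu$.

The *crude trial* draws $n$ inputs and accepts them with probability $G/\sup G$. Our samplers work in rounds, and each round includes one crude trial. They therefore terminate whenever $Z(\mu)>0$, and we may assume $\kappa<\infty$ when bounding their cost.

## 4 Leftover Sampling in Action

Let $E=\{1,\dots,m\}$, and regard count vectors as measures. For integer vectors $z\ge r\ge0$ put, with $0^0=1$,

$$R(r,z)=Z(z)\prod_{i}\frac{z_i!}{r_i!\,z_i^{\,z_i-r_i}},\qquad R^*(r)=\max\Big\{R(r,z):z\ge r,\ \sum_i(z_i-r_i)=n\Big\}>0 .$$

The trial of size $t$ has three steps.

1. Draw a Poisson$(t)$ number of inputs and let $z$ be their counts. Fail if $Z(z)=0$.
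2. Using auxiliary uniforms, generate $x$ from $\pi_z$, the zero-variance law of the empirical model. Let $c$ be the counts of $x$.
3. Let $r=z-c$ be the leftover. Fail if it has a negative entry. Otherwise return $x$ with probability $R(r,z)/R^*(r)$.

An accepted path has $c\le z$, so it can be assembled from the draws. For a first-passage event in Example 1, step 2 is a backward recursion, and $R^*(r)$ requires at most $(n+1)^{m-1}$ such recursions.

Write $p_y(j)=e^{-y}y^j/j!$ and $\lambda_i=t\mu_i$. Since $p_\lambda(r+c)(r+c)!/r!=\lambda^cp_\lambda(r)$, the probability of returning $x$ is

$$G(x)\prod_i\lambda_i^{c_i}\ \sum_r\frac{\prod_ip_{\lambda_i}(r_i)}{R^*(r)} . \tag{3}$$

The sum does not depend on $x$, so this is indeed a trial.

**Lemma 3** *The trial of size $t$ fails with probability at most $5m\kappa/t$.*

**Proof.** Put $\varepsilon=\kappa/t$, which we may assume is at most $1/5$. Put $d_i=(\kappa-h_i)\mu_i\in[0,\varepsilon\lambda_i]$. By (2), for $y\in(0,\infty)^m$,

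$$\frac{Z(y)}{Z(t\mu)}\le\prod_i\phi_i(y_i),\qquad \phi_i(y)=e^{\varepsilon(y-\lambda_i)}(y/\lambda_i)^{-d_i},$$

where $\phi_i(y)=e^{\varepsilon y}$ if $\lambda_i=0$. As $Z$ is nondecreasing in each coordinate,

$$R^*(r)\le Z(t\mu)\prod_i\Gamma_i(r_i),\qquad \Gamma_i(j)=\sup_{k\ge j}\ \frac{p_k(j)}{p_k(k)}\ \inf_{y>k}\phi_i(y).$$

By (3), the success probability is at least $\prod_iS_i$, where $S_i=\sum_jp_{\lambda_i}(j)/\Gamma_i(j)$. It suffices to prove $S_i\ge1-5\varepsilon$. We drop the index $i$.

First, $\inf_{y>k}\phi(y)\le e^{\varepsilon k}$ (take $y=k+\lambda$ if $\lambda>0$), and $k!/k^k\le2^{1-k}$. Hence $\Gamma(0)\le e^\varepsilon$. This settles the case $\lambda=0$, so let $\lambda>0$ and $\lambda'=(1-\varepsilon)\lambda$.

The function $y\max_jp_y(j)$ is nondecreasing, since it equals $y^{j+1}e^{-y}/j!$ on $[j,j+1]$. Thus $p_{(1-\varepsilon)k}(j)\le p_k(k)/(1-\varepsilon)$ for all integers $j,k\ge0$. If $d$ is any nonnegative integer and $k\ge j\ge\max(d,1)$, it follows that

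$$\phi(k)\frac{p_k(j)}{p_k(k)}=\frac{p_\lambda(j)}{p_{\lambda'}(j-d)}\cdot\frac{p_{(1-\varepsilon)k}(j-d)}{p_k(k)}\le\frac{p_\lambda(j)}{(1-\varepsilon)\,p_{\lambda'}(j-d)} . \tag{4}$$

Suppose $d\ge1$, and put $a=\lceil d\rceil-d$. Multiplying $\phi(y)$ by $(\lambda e^{y/\lambda-1}/y)^a\ge1$ replaces $d$ by $\lceil d\rceil$ and $\varepsilon$ by $\varepsilon+a/\lambda\le2\varepsilon$. Applying (4) with these parameters and summing over $j\ge\lceil d\rceil$ gives $S\ge1-2\varepsilon$.

Suppose $d<1$. Then $\phi$ is a weighted geometric mean of the functions with exponents $0$ and $1$. For $j\ge1$, (4) yields

$$\frac{p_\lambda(j)}{\Gamma(j)}\ge(1-\varepsilon)p_{\lambda'}(j)\Big(\frac j{\lambda'}\Big)^d\ge(1-\varepsilon)p_{\lambda'}(j)\Big(1+d\Big(1-\frac{\lambda'}j\Big)\Big).$$

Since $\frac1j\le\frac1{j+1}+\frac3{(j+1)(j+2)}$, we have $\sum_{j\ge1}p_{\lambda'}(j)(1-\lambda'/j)\ge-3/\lambda'$. Adding the term $j=0$,

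$$S\ge(1-\varepsilon)\big(e^{-\lambda}+1-e^{-\lambda'}\big)-\frac{3d}{\lambda}\ge1-\varepsilon-\varepsilon\lambda'e^{-\lambda'}-3\varepsilon\ge1-5\varepsilon .\qquad■$$

**Proof of Theorem 1.** In round $j\ge0$, run the trial of size $t_j=2^{j+2}n$ and one crude trial. The expected cost of the round is at most $5t_j/4$. Let $t^*$ be the first $t_j\ge10m\kappa$, so that $t^*<20m\kappa$. The trial of size $2^it^*$ fails with probability at most $2^{-i-1}$. Therefore

$$E_\mu N\le\frac54\,t^*\Big(2+\sum_{i\ge1}2^{\,i-i(i+1)/2}\Big)\le5t^*\le100m\kappa .$$

The lower bound is Lemma 1. ■

## 5 Leftover Sampling with General Inputs

For general $E$, we replace counts by the integrals of finitely many functions. Let $\mathcal V$ be an $m$-dimensional space of bounded measurable functions containing the constants. Write $\mathcal V^{\otimes n}$ for the span of the products $\prod_kg_k(x_k)$ with $g_k\in\mathcal V$.

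Suppose that $\tilde G\in\mathcal V^{\otimes n}$ and $\tilde G\ge G$, and put $\tilde Z(\nu)=\int\tilde G\,d\nu^{\otimes n}$. Given $\rho\ge1$, call $\mu$ *tight* if $Z(\mu)>0$ and $\tilde Z(\nu)\le\rho Z(\nu)$ for every probability $\nu\ge\mu/3$.

**Theorem 3** *Given $G$, $\tilde G$ and $\rho$, there is an exact sampler such that, for every tight $\mu$,*

$$E_\mu N\le C\rho^5m^6\,\kappa(\mu)\log^3(2m\kappa(\mu)).$$

Until this theorem is proved, $C$ denotes universal constants. We write $\|\tau\|$ for the total variation norm of a measure, $\|f\|$ for the $L^2(\mu)$ norm of a function, and $(t)_j=t(t-1)\cdots(t-j+1)$.

The first lemma compares sampling with and without replacement. For finite alphabets such comparisons are classical (Diaconis and Freedman (1980), Dümbgen, Samworth and Wellner (2021)), and Nacu and Peres (2005) use them to build factories. We need one that depends only on dimension.

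**Lemma 4** *Let $\mathcal W$ be a space of bounded measurable functions that contains the constants and has dimension at most $m'$. Let $0\le W\in\mathcal W^{\otimes d}$ and $P(\nu)=\int W\,d\nu^{\otimes d}$, and let $M$ be the supremum of $P$ over probabilities.*

*(a) If $t\ge900m'd$, then for any points $\xi_1,\dots,\xi_t$, the average $U$ of $W(\xi_{i_1},\dots,\xi_{i_d})$ over distinct indices is at most $2M$.*

*(b) Let $\hat\mu$ be the empirical law of $t$ draws from $\mu$. With probability at least $1/2$, all such $W$ simultaneously satisfy $|P(\hat\mu)-P(\mu)|\le3M\sqrt{2m'd/t}$.*

**Proof.** We may assume that $W$ is symmetric. For a complex measure $\sigma$, the value $P(\sigma)$ depends only on the action of $\sigma$ on $\mathcal W$. Positivity of $W$ gives $|P(\sigma)|\le M\|\sigma\|^d$.

(a) Let $\eta$ be the empirical law of the points and put $\Delta_i=\delta_{\xi_i}-\eta$. Expansion in an $\eta$-orthonormal basis shows that $\Delta_i$ agrees on $\mathcal W$ with $f_i\eta$, where $\eta(f_i)=0$ and $\sum_i\eta(f_i^2)\le tm'$.

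Let $T(i_1,\dots,i_j)$ be the coefficient of $s_1\cdots s_j$ in $P(\eta+\sum_as_a\Delta_{i_a})$. It is multilinear in the $\Delta_{i_a}$. Substituting $\delta_{\xi_i}=\eta+\Delta_i$ gives

$$U=P(\eta)+\sum_{j=1}^d\frac1{j!\,(t)_j}\sum_{i_1,\dots,i_j\text{ distinct}}T(i_1,\dots,i_j). \tag{5}$$

Fix $j$, and put $r=j/d$ and $\alpha_i=\min(\sqrt{\eta(f_i^2)/r},\,2/r)$. If $|s|\alpha_i\le1$, then $\eta+s\Delta_i$ agrees on $\mathcal W$ with a measure of norm at most $1+r$. Indeed, $\eta(|1+sf_i|)\le(1+|s|^2\eta(f_i^2))^{1/2}$ and $\|\Delta_i\|\le2$. Averaging $j$ such measures shows that

$$\Big|P\Big(\eta+\sum_as_a\Delta_{i_a}\Big)\Big|\le M(1+r)^d\le Me^j\qquad\text{if } j|s_a|\alpha_{i_a}\le1\text{ for all }a.$$

Cauchy's estimate gives $|T(i_1,\dots,i_j)|\le M(ej)^j\prod_a\alpha_{i_a}$, whether or not the indices are distinct.

The indicator that the indices are distinct equals $\sum_\sigma\operatorname{sgn}(\sigma)I(i\circ\sigma=i)$, summed over permutations of $\{1,\dots,j\}$. A permutation with a fixed point contributes nothing to (5), because $\sum_i\Delta_i=0$. In particular, the term $j=1$ vanishes. For the other permutations, a cycle of length $k$ contributes a factor $\sum_i\alpha_i^k$ to the bound. By the exponential formula for cycles, the $j$th term of (5) has absolute value at most

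$$\frac{M(ej)^j}{(t)_j}\,z^{-j}\exp\Big(\sum_{k\ge2}\frac{z^k}k\sum_i\alpha_i^k\Big)$$

for any $z>0$. Take $z=j/\sqrt{tm'd}$. Then $z\alpha_i\le1/2$, so the exponent is at most $z^2\sum_i\alpha_i^2\le j$. Since $(t)_j\ge(t/2)^j$, the term is at most $M(2e^2\sqrt{m'd/t})^j\le2^{-j}M$. Summing proves (a).

(b) Almost surely $\hat\mu$ agrees on $\mathcal W$ with $(1+f)\mu$, where $\mu(f)=0$ and $E\|f\|^2\le m'/t$. On the disc $|s|\sqrt d\,\|f\|\le1$,

$$|P((1+sf)\mu)|\le M(1+|s|^2\|f\|^2)^{d/2}\le\sqrt e\,M.$$

Schwarz's lemma gives $|P(\hat\mu)-P(\mu)|\le3M\sqrt d\,\|f\|$. This is trivial if $s=1$ lies outside the disc. Markov's inequality completes the proof. ■

Next we extend (2) to signed perturbations.

**Lemma 5** *Let $\mu$ be tight and $\kappa=\kappa(\mu)<\infty$. If a probability $\nu$ agrees on $\mathcal V$ with $(1+f)\mu+\tau$, where $f\in L^2(\mu)$ and $\tau$ is a finite signed measure, then*

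$$\tilde Z(\nu)\le\rho Z(\mu)\exp\big(\mu(hf)+3\kappa(\|f\|^2+\|\tau\|)\big).$$

**Proof.** Put $a=\|f\|^2+\|\tau\|$, $g=\max(|1+f|,1/2)$ and $\nu'=(g+a)\mu+|\tau|$. Since $\tilde G\ge0$, we have $\tilde Z(\nu)\le\tilde Z(\nu')$.

Elementary bounds give $g\le1+f+f^2/2$ and $g-1-\log g\le(g-1)^2\le f^2$. As $\mu(f)=-\tau(E)$, we obtain $\nu'(E)\le1+3a$, and so $\nu'\ge\nu'(E)\mu/3$. Tightness gives $\tilde Z(\nu')\le\rho Z(\nu')$. Finally, (2) and $0\le h\le\kappa$ yield

$$\log\frac{Z(\nu')}{Z(\mu)}\le\kappa(a+\|\tau\|)+\mu\big(h(g-1)+(\kappa-h)(g-1-\log g)\big)\le\mu(hf)+3\kappa a .\qquad■$$

We now build the functions that will be evaluated on the leftovers. Fix a guess $K\ge n$ for $\kappa$. Let $T=4^J$ be the least power of $4$ with $T\ge72mK$, and let $\eta$ be the empirical law of a pilot sample of size $T$. Put

$$\ell(x)=\sup\{g(x)^2:g\in\mathcal V,\ \eta(g^2)\le1\}\in[1,\infty].$$

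Let $(e_i)$ be a maximal $\eta$-orthonormal family in $\mathcal V$. Where $\ell<\infty$, we have $\ell=\sum_ie_i^2$ and $g=\sum_i\eta(ge_i)e_i$ for all $g\in\mathcal V$.

Define the shells $E_l=\{4^l\le\ell<4^{l+1}\}$ for $0\le l<J$, and $E_J=\{\ell\ge T\}$. Put

$$\psi_{l,0}=I_{E_l}\quad(l\le J),\qquad\psi_{l,i}=\tfrac12(1+2^{-l-1}e_i)I_{E_l}\quad(l<J,\ i\ge1).$$

These functions take values in $[0,1]$. Together with $\mathcal V$ they span a space $\mathcal W$ of dimension at most $m'=3Jm$.

**Lemma 6** *Let $k=\lceil C_0\rho J^2m^5K\rceil$ for a sufficiently large universal $C_0$. If $\mu$ is tight and $K\ge\kappa(\mu)$, then with probability at least $1/2$ there are nonnegative $g_1,\dots,g_k\in\mathcal W$ such that $\gamma(\nu)=\prod_j\nu(g_j)$ satisfies*

$$\gamma(\mu)=1,\qquad\tilde Z(\nu)\gamma(\nu)\le e\rho Z(\mu)\quad\text{for every probability }\nu .$$

**Proof.** *The pilot.* We claim that, with probability at least $1/2$,

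$$\eta(g^2)\le4m\|g\|^2\ \text{ for all }g\in\mathcal V,\qquad\mu(\ell\wedge T)\le8m . \tag{6}$$

The best constant in the first inequality is almost surely at most the sum of $\eta(g^2)$ over a $\mu$-orthonormal basis. That sum has mean at most $m$.

For the second inequality we use the leave-one-out argument for leverage scores (see Cohen et al. (2015)). Add one more draw $\xi_{T+1}$. The numbers $\sup_gg(\xi_i)^2/\sum_{j\le T+1}g(\xi_j)^2$ are the diagonal entries of a projection of rank at most $m$. By exchangeability each has mean at most $m/(T+1)$. The last equals $\ell/(T+\ell)\ge(\ell\wedge T)/(2T)$, evaluated at $\xi_{T+1}$. So $E\mu(\ell\wedge T)\le2m$, and Markov's inequality proves the claim.

Assume (6). Then $\mu(E_l)\le\beta_l:=8m4^{-l}$ for $l\le J$.

*The linear term.* Let $\bar h\in\mathcal V$ be an $L^2(\mu)$ projection of $h$. For $x\notin E_J$, (6) shows that evaluation at $x$ is represented on $\mathcal V$ by some $k_x\in\mathcal V$ with $\|k_x\|^2\le4mT$. Apply Lemma 5 with $\nu=\mu$, $f=-sk_x$, $\tau=s\delta_x$ and $s=\pm1/(mK)$. Since $\tilde Z(\mu)\ge Z(\mu)$, we get

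$$|\bar h(x)|\le H:=mK\log\rho+12T+3K\le C\rho mK .$$

Thus $h_0=\bar hI_{E\setminus E_J}$ belongs to $\mathcal W$ and is bounded by $H$.

*The remainder.* For a probability $\nu$, put

$$y_{l,i}=\frac{(\nu-\mu)(\psi_{l,i})}{\beta_l}\ge-1,\qquad\omega(y)=\min(|y|,y^2),\qquad\Xi=\sum_{l,i}\beta_l\,\omega(y_{l,i}).$$

Call a shell *light* if $l<J$ and $y_{l,0}\le1$. Let $\sigma$ be the restriction of $\nu-\mu$ to the light shells, and let $\tau$ be the rest. Since $(\nu+\mu)(E_l)\le\beta_l(y_{l,0}+2)$, we have

$$\|\tau\|\le3\Xi+3\beta_J,\qquad|\tau(h_0)|\le3H\Xi .$$

On a light shell, $|y_{l,i}|\le2$ and $(\nu-\mu)(e_iI_{E_l})=2^{l+1}\beta_l(2y_{l,i}-y_{l,0})$. The Cauchy–Schwarz inequality over $l$ gives $\sum_i\sigma(e_i)^2\le CJm^2\Xi$. By (6), $\sigma$ therefore agrees on $\mathcal V$ with $f\mu$ for some $f\in\mathcal V$ with $\|f\|^2\le CJm^3\Xi$. Moreover,

$$\mu(hf)=\sigma(\bar h)=(\nu-\mu)(h_0)-\tau(h_0).$$

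Lemma 5 and $9K\beta_J\le1$ now give

$$\tilde Z(\nu)\le e\rho Z(\mu)\exp\big((\nu-\mu)(h_0)+K_1\Xi\big),\qquad K_1=C\rho Jm^3K. \tag{7}$$

*The factors.* All the functions chosen below are nonnegative and have $\mu$-mean one. First take $r=\lceil2H\rceil$ copies of $1-(h_0-\mu(h_0))/r$. They contribute at most $e^{-(\nu-\mu)(h_0)}$ to $\gamma(\nu)$.

For each $\psi=\psi_{l,i}$, take $a_l=\lceil4K_1\beta_l\rceil$ copies of $1+(\psi-\mu(\psi))/\beta_l$. Take also $r_l=\lceil a_l/\beta_l\rceil$ copies of $1-a_l(\psi-\mu(\psi))/(\beta_lr_l)$. With $y=y_{l,i}$, these contribute at most

$$\big((1+y)e^{-y}\big)^{a_l}\le e^{-a_l\omega(y)/4}\le e^{-K_1\beta_l\omega(y)} .$$

The product cancels the exponential in (7). As $8m/T\le\beta_l\le8m$, there are at most $CJm^2K_1$ factors. Pad with constants to reach $k$. ■

**Proof of Theorem 3.** For a guess $K$, put $d=n+k$ and $t=\lceil2600\rho^2m'd\rceil$. For $\gamma(\nu)=\prod_{j\le k}\nu(g_j)$ with $0\le g_j\in\mathcal W$, write $M_\gamma=\sup_\nu\tilde Z(\nu)\gamma(\nu)$. When $M_\gamma>0$, put $Q_\gamma=\tilde Z\gamma/M_\gamma$. Consider the following procedure.

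1. Draw the pilot of size $T$ and form $\mathcal W$.
2. Draw $t$ new inputs, with empirical law $\hat\mu$. Choose $\gamma$ to maximize $Q_\gamma(\hat\mu)$ to within $1/(12\rho)$.
3. Draw new inputs $\xi_1,\dots,\xi_t$. Select each tuple of distinct indices $(i_1,\dots,i_d)$ with probability
$$\frac{G(\xi_{i_1},\dots,\xi_{i_n})\prod_{j\le k}g_j(\xi_{i_{n+j}})}{2M_\gamma\,(t)_d},$$
and return $(\xi_{i_1},\dots,\xi_{i_n})$. Fail with the remaining probability.

Restricting step 2 to rational coefficients makes the choice universally measurable. The probabilities in step 3 sum to at most one, by $G\le\tilde G$ and Lemma 4(a). Given the first two steps, the output has law $\gamma(\mu)G\mu^{\otimes n}/(2M_\gamma)$. So this is a trial, however badly the pilots turn out.

Let $\mu$ be tight and $K\ge\kappa$. With probability at least $1/4$, the conclusions of Lemmas 6 and 4(b) both hold. Then some $\gamma$ has $Q_\gamma(\mu)\ge1/(e\rho)$, and every $\gamma$ has $|Q_\gamma(\hat\mu)-Q_\gamma(\mu)|\le1/(12\rho)$. The chosen one therefore has $Q_\gamma(\mu)\ge(1/e-1/4)/\rho\ge1/(9\rho)$. Since $Z(\mu)\ge\tilde Z(\mu)/\rho$, the trial succeeds with probability at least $1/(72\rho^2)$.

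In round $j$, take $K=2^jn$ and run $\lceil144\rho^2\rceil$ such trials and one crude trial. The round costs at most $C\rho^5m^6K\log^3(2mK)$. Once $K\ge\kappa$, it fails with probability at most $e^{-2}$. Summing over rounds gives the result. ■

It remains to show that the weights of Example 2 admit a small space $\mathcal V$.

**Lemma 7** *For $G$ as in Theorem 2(a), there is a polynomial $\tilde G$ with $G\le\tilde G\le16G$ on $E^n$ and degree at most $C\log^4n$ in each scalar variable. Here $C=C(q,L,\Omega)$.*

**Proof.** We may assume $L\ge1$. We smooth the path at all dyadic scales, using a kernel of the type introduced by Ingham (1934), and then truncate Chebyshev series.

*The kernel.* For an integer $J\ge1$, define a probability density $\theta$ and an envelope $\Theta$ by

$$\theta(s)=c\prod_{j\le J}\Big(\frac{\sin(s/j)}{s/j}\Big)^2,\qquad\Theta(s)=\prod_{j\le J}\min(1,j/|s|)^2 .$$

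The first product is at least $1/2$ on $[-1,1]$, so $c\le1$. Hence $|\theta(s+iv)|\le e^{2(1+\log J)|v|}\Theta(s)$. From $r!/r^r\le2^{1-r}$ we get $\Theta(s)\le16e^{-|s|}$ for $|s|\le J$, and $\Theta(s)\le4^{1-J}(J/|s|)^{2J}$ beyond. Thus

$$\int\Theta(s)\,e^{(|s|\wedge J)/2}\,ds\le72 . \tag{8}$$

*Smoothing.* Put $p=1+\lceil\log_2n\rceil$, and consider the dyadic intervals $I$ of $\{1,\dots,2^{p-1}\}$. Attach to each a vector $s_I\in\mathbb R^q$. There are $Q\le4qn$ scalar coordinates, which we take independent with density $\theta$. Set

$$\delta=\frac1{2\log(72Q)},\qquad a=\frac\delta{2Lp},\qquad J=\Big\lceil\frac{4Ln}\delta\Big\rceil,\qquad Y_k^s(x)=Y_k(x)+a\sum_{I\ni k}s_I .$$

Let $W(y,x)=\exp(F(y)+\sum_k\varphi(y_{k-1},x_k))$, with $y$ first projected coordinatewise onto $[-n,n]$. For real $x$, the function $\log W$ is $2L$-Lipschitz in $y$ and varies by at most $4Ln$. Therefore

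$$|\log W(Y^s(x),x)-\log G(x)|\le\delta\,(|s|_\infty\wedge J).$$

By (8) and Jensen's inequality, $Ee^{\delta(|s|_\infty\wedge J)}\le(72Q)^{2\delta}=e$. Consequently $\bar G(x)=EW(Y^s(x),x)$ lies between $G(x)/e$ and $eG(x)$.

*Holomorphic extension.* Write each $\{j,\dots,2^{p-1}\}$ as the disjoint union of a family $\mathcal I_j$ of at most $p$ dyadic intervals. For $x,z\in E^n$, put $\zeta_I=a^{-1}\sum_{j:I\in\mathcal I_j}(z_j-x_j)$. Then $Y^s(z)=Y^{s+\zeta}(x)$, so

$$\bar G(z)=\int W(Y^s(x),z)\prod_{i\le Q}\theta(s_i-\zeta_i)\,ds .$$

This extends $\bar G$ holomorphically to $\mathcal E^{qn}$, where $\mathcal E$ is a Bernstein ellipse of parameter $R\in(1,2]$ with $\mathcal E^q\subset\Omega$.

Suppose that $z\in\mathcal E^{qn}$ differs from the real point $x$ in $r\ge1$ scalar coordinates. At most $pr$ coordinates of $\zeta$ are nonzero, and $|\zeta|_1\le3pr/a$. Shift $s$ by $\operatorname{Re}\zeta$ in the integral, and note that

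$$|W(Y^s(\operatorname{Re}z),z)|\le e^{8Lr}W(Y^s(x),x).$$

Use the envelope and (8) in the coordinates where $\zeta\ne0$, and the previous Jensen bound in the others. This gives

$$|\bar G(z)|\le G(x)\,e^{1+8Lr}\,72^{pr}\,e^{6(1+\log J)pr/a}\le G(x)e^{\Lambda r},\qquad\Lambda=C\log^4n. \tag{9}$$

*Truncation.* Let $\Pi_i$ truncate the Chebyshev series in the $i$th scalar variable at degree $d_0$. For a holomorphic function bounded by one on $\mathcal E$, the error on $[-1,1]$ is at most $\beta=2R^{-d_0}/(R-1)$ (Trefethen (2013), Theorem 8.2). Expand $\prod_i\Pi_i=\prod_i(1-(1-\Pi_i))$. Apply this bound successively to the variables in each term, and use (9). We obtain

$$\Big|\prod_i\Pi_i\bar G(x)-\bar G(x)\Big|\le G(x)\big((1+\beta e^\Lambda)^{qn}-1\big)\le\frac{G(x)}{2e}$$

for $d_0=\lceil C\log^4n\rceil$ with $C$ large enough. Take $\tilde G=2e\prod_i\Pi_i\bar G$. ■

**Proof of Theorem 2.** The lower bound is Lemma 1. For (a), apply Theorem 3 with $\rho=16$ and $m=(d_0+1)^q\le C\log^{4q}n$, and recall that $\kappa\ge n$.

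For (b), put $\Phi=\max_{0\le k\le n}Y_k^{(1)}$. Fix a probability $\nu\ge\mu/3$ and write $Z_a=\int I(\Phi\ge a)G_0\,d\nu^{\otimes n}$. Choose one of two moves with equal probability:

- prepend a fresh $\nu$-input and delete the last input;
- replace a uniformly chosen input by a fresh one.

Both moves preserve $\nu^{\otimes n}$, and each multiplies $G_0$ by at least $e^{-4L}$. With probability at least $\epsilon/3$, the fresh input is *high*, meaning that its first coordinate is at least $b/n+2\epsilon$.

Let $a-\epsilon\le\Phi<a\le b$. If the maximum is attained before time $n$, prepending a high input gives $\Phi\ge a$. Otherwise $Y_n^{(1)}=\Phi<b$, so at least $\epsilon n/2$ inputs have first coordinate at most $b/n+\epsilon$. Replacing one of them by a high input gives $\Phi\ge a$. In either case the move reaches $\{\Phi\ge a\}$ with probability at least $\epsilon^2/12$. Hence

$$Z_{a-\epsilon}\le C_1Z_a\quad(a\le b),\qquad C_1=1+12e^{4L}/\epsilon^2 .$$

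Choose $L_1$ with $e^{L_1\epsilon}=2C_1$, and put $G_1=e^{-L_1(b-\Phi)^+}G_0\ge G$. Then

$$\int G_1\,d\nu^{\otimes n}\le\sum_{j\ge0}e^{-L_1j\epsilon}Z_{b-(j+1)\epsilon}\le2C_1Z_b .$$

Apply Lemma 7 to $G_1$. With the resulting $\tilde G$, the law $\mu$ is tight for $\rho=32C_1$, and Theorem 3 applies. ■

## 6 Quantifying the Cost of Unknown Normalizing Constants

By Theorem 1, the optimal cost for fixed $m$ has the order of $\kappa$. We first show that it is usually linear, with no assumption on the dynamics or the event.

**Proposition 1** *Let $|E|=m\ge2$ and $p>0$, and let $\mathcal S$ be the set of laws with $\min_i\mu_i\ge p$. There is $C=C(m,p)$ such that, for every $n$, $G$ and $s>0$,*

$$\operatorname{Leb}\{\mu\in\mathcal S:\kappa(\mu)>sn\}\le C/s,\qquad\sup_{\mathcal S}\kappa\le Cn^2 .$$

**Proof.** Write $\mu_\theta\propto(e^{\theta_1},\dots,e^{\theta_{m-1}},1)$, so that $\mathcal S$ corresponds to a compact set of $\theta$. The function $V(\theta)=\log Z(e^{\theta_1},\dots,e^{\theta_{m-1}},1)$ is smooth and convex, with $0\le\partial_iV\le n$ and $\partial_i^2V\le n^2$. Put

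$$M_i(\theta)=\sup_{r\ne0}\frac{\partial_iV(\theta+re_i)-\partial_iV(\theta)}r\le n^2,$$

where $e_i$ is the $i$th unit vector.

For $\mu=\mu_\theta$ and $\nu=\mu_{\theta+\Delta}$, the entropy $D(\pi_\mu\|\pi_\nu)$ equals $V(\theta+\Delta)-V(\theta)-\nabla V(\theta)\cdot\Delta$. This is at most $n|\Delta|_1$. Writing $\Delta$ as the average of the vectors $(m-1)\Delta_ie_i$ and using convexity, it is also at most $m\max_iM_i\,|\Delta|^2/2$.

On $\mathcal S$ we have $D(\mu\|\nu)\ge c\min(|\Delta|,|\Delta|^2)$ for some $c=c(m,p)>0$, and $h\le n/p$. Hence $\kappa\le C(n+\max_iM_i)$.

On each line parallel to $e_i$, the nonnegative function $\partial_i^2V$ has integral at most $n$. By the Hardy–Littlewood maximal inequality, $\{M_i>a\}$ has length at most $2n/a$ on that line. Fubini's theorem finishes the proof. ■

The exceptional laws do occur. Take fair $\pm1$ inputs and $G=\exp(\beta Y_n^2/(2n))$ with $\beta\ge0$, which is the Curie–Weiss weight. Letting $\nu\to\mu$ in (1) gives $\kappa\ge\operatorname{Var}_\pi Y_n$. Conversely, Newman (1975) proved that $\log E_\pi e^{\theta Y_n}\le\theta^2\operatorname{Var}_\pi Y_n/2$. With the trivial bound $n|\theta|$ and $h=n$, this gives $\kappa\le C(n+\operatorname{Var}_\pi Y_n)$. The classical orders of this variance (see Ellis (1985)) show that the optimal cost is

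$$\Theta(n)\ \text{ for }\beta<1,\qquad\Theta(n^{3/2})\ \text{ for }\beta=1,\qquad\Theta(n^2)\ \text{ for }\beta>1 .$$

For fixed $0<\eta<1$, the event $\{|Y_n|\ge\eta n\}$ has two competing fluid paths. Here $\operatorname{Var}_\pi Y_n\ge\eta^2n^2$, so the cost is again $\Theta(n^2)$.

Estimating the probability, in contrast, needs at least a quadratic number of variates whenever conditioning changes the average input law by a fixed amount.

**Proposition 2** *Let $E$ be arbitrary. Suppose that a procedure estimates $Z(\nu)$ within a factor $2$, with probability at least $3/4$, for every input law $\nu$. If $\Delta=\mu(|h-n|)\ge2\sqrt n$, then it uses at least $\Delta^2/4$ variates on average at $\mu$.*

**Proof.** Put $g=\operatorname{sign}(h-n)$, $s=2/\Delta$ and $\nu\propto e^{sg}\mu$. The inequalities of Jensen and Hoeffding give

$$\log\frac{Z(\nu)}{Z(\mu)}\ge s\Delta-\frac{ns^2}2\ge\frac32>\log4,\qquad D(\mu\|\nu)\le\frac2{\Delta^2}.$$

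The procedure therefore distinguishes $\mu$ from $\nu$ with both error probabilities at most $1/4$. As in Lemma 1, $E_\mu N\cdot D(\mu\|\nu)\ge\frac12\log3>\frac12$. ■

Finally, the common base measure on which path sampling relies cannot be dispensed with. Condition a $\pm1$ walk on $Y_n=\eta n$, where $\eta\in(0,1)$ is a fixed rational and $(1+\eta)n/2$ is an integer. With one unknown coin, $\kappa=(1+\eta)n$ at the fair coin.

**Proposition 3** *Give each state $(k,y)$ of this walk its own unknown coin, which may be tossed at will. Suppose that an algorithm samples the conditioned path exactly whenever all the coins are sufficiently close to fair. At fair coins, it uses at least $(\eta^2/3-o(1))n^2$ tosses on average.*

**Proof.** Let $g(k,y)=1$ if $y\ge\eta k$, and $g(k,y)=-1$ otherwise. Give the coin at $(k,y)$ the success probability $(1+sg(k,y))/2$. Each toss contributes relative entropy $-\frac12\log(1-s^2)$. The argument of Lemma 1, with $s\to0$, gives

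$$EN\ge\operatorname{Var}_\pi\sum_{k<n}g(k,Y_k)X_{k+1}.$$

Under $\pi$, the conditional mean of $X_{k+1}$ given the past is $\eta-(Y_k-\eta k)/(n-k)$, and $E(Y_k-\eta k)^2\le n-k$. So the sum differs from $\eta\sum_kg(k,Y_k)$ by at most $3\sqrt n$ in $L^2$.

The centered and rescaled path converges to a multiple of the Brownian bridge (Billingsley (1968), Theorem 24.1). By Lévy's uniform law for the occupation time of the bridge, $n^{-1}\sum_kg(k,Y_k)$ converges in law to a uniform variable on $[-1,1]$. It is bounded, so its variance tends to $1/3$. ■
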